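# Breakdown of the inertial proximal scheme under nonlinear metric regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial proximal method for an inclusion $T(x)\ni0$ in a Banach space is known to converge locally under metric regularity. We determine when the linear modulus in this assumption can be replaced by a concave non-Lipschitz one, for mappings whose inverse has locally at most $k$ values. Whatever the modulus, this is possible exactly when the space is a line, or is finite-dimensional and $k\le2$. In $\ell_2$ we construct a Lipschitz homeomorphism, whose inverse has the prescribed modulus, for which the first step from a generic starting pair is impossible for every proximal parameter $\lambda\in(0,1]$. For a cubic polynomial homeomorphism with $1/3$-Hölder inverse, the first step is generically impossible within a distance of order $\sqrt\lambda$ of the solution. The degree cannot be lowered, nor the exponent raised. Finally, under Hölder regularity of order $\alpha$, suitable residuals of order $\lambda^{1/(1-\alpha)}$ restore convergence, and this order is optimal.

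*Keywords:* Set-valued mapping; Hölder metric regularity; Inertial proximal method; Lipschitz retraction; Polynomial mapping; Variational perturbations

## 1. Introduction

In [9], Geoffroy carried the inertial proximal method of Alvarez and Attouch [1] over to nonmonotone inclusions

$$T(x)\ni0\tag{1.1}$$

in a Banach space $X$. Starting from two points $x_0,x_1$, his scheme reads

$$\lambda_n(x_{n+1}-x_n-e_n)-\lambda_n\mu_n(x_n-x_{n-1})+T(x_{n+1}-e_n)\ni0,\qquad n\ge1,\tag{1.2}$$

where the parameters $\lambda_n>0$ and the errors $e_n$ tend to zero. Suppose that $T$ has locally closed graph and is metrically regular at a solution $\bar x$. Under smallness conditions on the modulus, the parameters and the errors, he proved that every pair close to $\bar x$ starts a sequence which satisfies (1.2) and converges to $\bar x$ [9, Theorem 3.6]. The method without inertia had been treated by Aragón Artacho, Dontchev and Geoffroy [2].

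Metric regularity means that the solutions of $T(u)\ni v$ move at a *linear* rate with $v$. Since $\lambda_n\to0$, there is reason to doubt that this rate is needed. With $y_n=x_n+\mu_n(x_n-x_{n-1})$, a step of (1.2) consists in solving

$$\lambda_n(u-y_n)+T(u)\ni0\tag{1.3}$$

and setting $x_{n+1}=u+e_n$. Suppose only that the solutions of $T(u)\ni v$ near $\bar x$ satisfy $\|u-\bar x\|\le\omega(\|v\|)$, where $\omega$ is nondecreasing and $\omega(0+)=0$. Then a sequence which stays near $\bar x$ eventually satisfies $\|x_{n+1}-\bar x\|\le\omega(C\lambda_n)+\|e_n\|$, and so converges. The only issue is whether (1.3) can be solved.

For maximal monotone mappings on Hilbert spaces it always can, and nonlinear moduli have been used there to obtain convergence rates [13,14]. The nonmonotone analyses in [2,9,16,20] rely on linear estimates or on generalized monotonicity. Nonlinear metric regularity has its own theory [4,8], but the perturbation results known to us do not decide the question. For regularity of order $\alpha<1$, the theorem of He and Ng [10] requires a perturbation that is Hölder of order $1/\alpha$, which $\lambda I$ is not. A recent result of Roubal [21] uses finite dimension and acyclic fibres.

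In this paper we settle the question for mappings whose inverse has locally at most $k$ values, $k$ being a positive integer. Let $\omega$ be any concave modulus with $\omega(t)/t\to\infty$ as $t\to0$, however slowly.

- Local convergence holds for all such $\omega$-regular mappings if and only if $\dim X=1$, or $\dim X<\infty$ and $k\le2$ (Theorem 3.5). In every infinite-dimensional space it fails for a Lipschitz homeomorphism.
- In $\ell_2$ this homeomorphism can be chosen so that, outside a meagre set of starting pairs, $x_2$ does not exist for any $\lambda_1\in(0,1]$, $\mu_1\in[0,1]$ and $e_1$ (Theorem 3.6).
- There is a cubic polynomial homeomorphism $T$ of $\ell_2$, with $T(0)=0$ and $1/3$-Hölder inverse, such that for every $\lambda\in(0,1]$ the range of $T+\lambda I$ is nowhere dense near $0$ (Theorem 3.9). Both the degree and the exponent are optimal (Proposition 3.7).
- For $\omega(t)=t^\alpha$, the smallest residual that can be guaranteed in (1.3) has order $\lambda_n^{1/(1-\alpha)}$ (Section 4).

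Two classical facts underlie the first two results. Infinite-dimensional balls retract onto their spheres by Lipschitz maps [3] (see also [15]). And, as O'Neill showed [19], Brouwer's theorem extends to continuous mappings with at most two values but not to those with at most three. A fixed-point-free map obstructs one subproblem. Our task is to obstruct them for all $\lambda\in(0,1]$ at once, on open sets of data arbitrarily near a solution, with a single mapping of prescribed regularity. The cubic example is explicit and uses neither fact.

In what follows, $X$ is a nonzero real Banach space, $\mathbb B_r(x)$ is a closed ball, $\mathbb B=\mathbb B_1(0)$, and $\mathbb S$ is the unit sphere. We write $e(A,B)=\sup_{x\in A}d(x,B)$ for the excess and $\operatorname{haus}(A,B)=\max\{e(A,B),e(B,A)\}$. Continuity and Lipschitz continuity of set-valued mappings refer to the latter distance.

Section 2 contains the definitions. Section 3 gives the classification and the examples, and Section 4 treats the perturbed algorithm.

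## 2. Nonlinear metric regularity

A *gauge* is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. The ratio $\omega(t)/t$ is then nonincreasing, and we call $\omega$ *Lipschitz* if this ratio is bounded. If $\omega$ is not Lipschitz and $\tau>0$, then for all sufficiently small $r>0$,

$$\min\{\tau t,r\}\le\omega(t)\quad\text{for all }t\ge0.\tag{2.1}$$

Indeed, it suffices that $\omega(r/\tau)\ge r$.

**Definition 2.1.** A mapping $T:X\rightrightarrows X$ is *$\omega$-regular* at a solution $\bar x$ of (1.1) if there are $\kappa,a,b>0$ such that

$$e\big(T^{-1}(v)\cap\mathbb B_a(\bar x),T^{-1}(v')\big)\le\kappa\,\omega(\|v-v'\|)\quad\text{for all }v,v'\in\mathbb B_b(0).\tag{2.2}$$

It has *multiplicity at most $k$* if $a,b$ can be chosen so that, in addition, $T^{-1}(v)\cap\mathbb B_a(\bar x)$ has at most $k$ points for every $v\in\mathbb B_b(0)$.

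For $\omega(t)=t$, condition (2.2) is the Aubin property of $T^{-1}$, which is equivalent to metric regularity. Multiplicity one then gives strong regularity. The gauges $t^\alpha$, $0<\alpha<1$, give Hölder metric regularity.

**Lemma 2.2.** *Let $T$ be $\omega$-regular at $\bar x$ with multiplicity at most $k$. After decreasing $a$ and $b$, the set $S(v)=T^{-1}(v)\cap\mathbb B_{a/2}(\bar x)$ has between $1$ and $k$ points for $v\in\mathbb B_b(0)$, and*

$$S(0)=\{\bar x\},\qquad\operatorname{haus}(S(v),S(v'))\le\kappa\,\omega(\|v-v'\|)<a/4\quad\text{for }v,v'\in\mathbb B_b(0).$$

**Proof.** Arrange that $T^{-1}(0)\cap\mathbb B_a(\bar x)=\{\bar x\}$ and $\kappa\omega(2b)<a/4$. Applied to the pair $(0,v)$, inequality (2.2) gives $S(v)\neq\emptyset$. Applied to $(v,0)$, it gives $\|u-\bar x\|<a/4$ for $u\in S(v)$. The points of $T^{-1}(v')\setminus S(v')$ are therefore farther than $a/4$ from $u$, so (2.2) yields $d(u,S(v'))\le\kappa\omega(\|v-v'\|)$. □

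For $\lambda>0$, put

$$D_\lambda=\{u+v/\lambda: v\in T(u)\}.$$

The $n$th step of (1.2) can be performed if and only if $y_n\in D_{\lambda_n}$, whatever the error $e_n$. Moreover,

$$\inf_{u\in X}d\big(0,\lambda(u-y)+T(u)\big)=\lambda\,d(y,D_\lambda).\tag{2.3}$$

We call the parameters *$\delta$-admissible* if $0<\lambda_n\le\delta$, $0\le\mu_n\le1$, $\|e_n\|\le\delta$, $\lambda_n\to0$ and $e_n\to0$.

**Definition 2.3.** The scheme is *locally convergent* at $\bar x$ if there are $\delta>0$ and a neighborhood $\Omega$ of $\bar x$ with the following property: for all $\delta$-admissible parameters and all $x_0,x_1\in\Omega$, some sequence in $\Omega$ satisfies (1.2) and converges to $\bar x$. The scheme *breaks down* at $\bar x$ if, for every $\lambda\in(0,1]$, the point $\bar x$ is not interior to the closure of $D_\lambda$.

Breakdown is more than the negation of local convergence. For any parameters with $\lambda_1\le1$, every neighborhood of $(\bar x,\bar x)$ then contains a nonempty open set of starting pairs for which $x_2$ does not exist. By (2.3), the first subproblem cannot even be solved with arbitrarily small residual.

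## 3. Convergence analysis

The positive cases follow from two known fixed point theorems.

**Theorem 3.1.** *Let $\Omega$ be a closed ball of $X$ and let $\Phi:\Omega\rightrightarrows\Omega$ have nonempty finite values. Then $\Phi$ has a fixed point in each of the following cases:*

(i) (Nadler [18]) *$\Phi$ is Lipschitz with constant less than $1$;*

(ii) (O'Neill [19]; see also Maxwell [17]) *$\dim X<\infty$, $\Phi$ is continuous, and each value has one or two points.*

**Proposition 3.2.** *Let $T$ be $\omega$-regular at $\bar x$ with multiplicity at most $k$. The scheme is locally convergent at $\bar x$ if one of the following holds:*

(a) *$\omega$ is Lipschitz;*

(b) *$\dim X=1$;*

(c) *$\dim X<\infty$ and $k\le2$.*

**Proof.** Take $S,a,b$ from Lemma 2.2, and let $\Omega=\mathbb B_{a/2}(\bar x)$ and $0<\delta\le\min\{a/4,b/(2a)\}$. If $x_{n-1},x_n,u\in\Omega$, then $\|\lambda_n(y_n-u)\|\le2a\lambda_n\le b$. Thus

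$$\Phi(u)=S\big(\lambda_n(y_n-u)\big)$$

is a continuous mapping from $\Omega$ into $\mathbb B_{a/4}(\bar x)$.

It has a fixed point. In case (a), which is the setting of [9], it is a contraction once $\delta$ is small. In case (b), the function $\max\Phi$ is a continuous self-map of an interval. In case (c), Theorem 3.1(ii) applies.

A fixed point $u$ solves (1.3). The point $x_{n+1}=u+e_n$ lies in $\Omega$, and $\|x_{n+1}-\bar x\|\le\kappa\omega(2a\lambda_n)+\|e_n\|\to0$. □

We now show that this list is complete. By a *$k$-retraction* we mean a Lipschitz mapping $G:\mathbb B\rightrightarrows\mathbb S$ whose values have between $1$ and $k$ points, with $G(v)=\{v\}$ on $\mathbb S$.

**Lemma 3.3.** *Every infinite-dimensional Banach space admits a $1$-retraction. The Euclidean plane admits a $3$-retraction.*

**Proof.** The first assertion is the theorem of Benyamini and Sternfeld [3]. The second is a Lipschitz form of a known topological fact [5,19], and we use a standard argument on spaces of finite sets (cf. [6]).

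Let $\mathcal F$ be the space of nonempty subsets of the unit circle with at most three points. Its Lipschitz loops based at $\{1\}$, modulo Lipschitz based homotopies, form a group, since the group axioms are proved by Lipschitz reparametrizations. For $s\in[0,1]$, put $\chi(s)=\exp(2\pi\mathrm is)$, $\gamma(s)=\{\chi(s)\}$ and $\beta(s)=\{1,\chi(s)\}$. The homotopy

$$h_\theta(s)=\big\{\chi\big((1-\theta)s+\theta\min\{2s,1\}\big),\ \chi\big((1-\theta)s+\theta\max\{2s-1,0\}\big)\big\}$$

shows that $[\gamma]=[\beta]^2$. The homotopy $h_\theta(s)\cup\{1\}$ shows that $[\beta]=[\beta]^2$. Hence $[\beta]$ and $[\gamma]$ are trivial.

Let $\Gamma$ be a Lipschitz based homotopy with $\Gamma(0,\cdot)=\{1\}$ and $\Gamma(1,\cdot)=\gamma$. Then $G(\rho\chi(s))=\Gamma(\max\{2\rho-1,0\},s)$ is a $3$-retraction. □

The next lemma modifies the identity inside a ball so as to obstruct a whole interval of parameters. Note that the constants in (ii) and (iii) do not depend on $\tau$.

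**Lemma 3.4.** *Let $X$ admit a $k$-retraction. There is $\varepsilon\in(0,1/4]$ such that, for each $\tau\ge4$, there is a mapping $F_\tau:X\rightrightarrows X$ whose values have between $1$ and $k$ points and which has the following properties:*

(i) *$F_\tau$ is $3\tau$-Lipschitz, $F_\tau(\mathbb B)\subset\mathbb B$, and $F_\tau(v)=\{v\}$ for $\|v\|\ge1$;*

(ii) *$\|tv-x\|\ge\varepsilon/4$ whenever $v\in X$, $x\in F_\tau(v)$ and $\tau\le t\le(1+\varepsilon/2)\tau$;*

(iii) *if $k=1$, then $F_\tau$ is a bijection with $4$-Lipschitz inverse.*

**Proof.** Let $G$ be a $k$-retraction with Lipschitz constant $L\ge1$, and let $\varepsilon=1/(4L)$. For $s\ge1$, put $g(s)=\max\{s,(1-\varepsilon)\tau+(s-1)/2\}$. The slopes of $g$ are $1/2$ and $1$, and

$$g(1)=(1-\varepsilon)\tau,\qquad s\le g(s)\le(1-\varepsilon)\tau s,\qquad g(s)=s\ \text{ for }s\ge2\tau.$$

Define

$$\widetilde F(v)=\begin{cases}\tau\big(v-\varepsilon G(v)\big),&\|v\|\le1,\\ g(\|v\|)\,v/\|v\|,&\|v\|\ge1,\end{cases}\qquad F_\tau(v)=\frac{\widetilde F(2\tau v)}{2\tau}.$$

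The two formulas for $\widetilde F$ agree on $\mathbb S$. We shall use the fact that a radial map $v\mapsto f(\|v\|)v/\|v\|$, with $f\ge0$, has Lipschitz constant at most $\operatorname{Lip}f+2\sup_s f(s)/s$.

The mapping $\widetilde F$ is $5\tau/4$-Lipschitz on $\mathbb B$ and $(1+2\tau)$-Lipschitz outside. Splitting segments at $\mathbb S$, we see that it is $3\tau$-Lipschitz. It maps $2\tau\mathbb B$ into itself and is the identity for $\|v\|\ge2\tau$. This gives (i).

Let $x\in\widetilde F(v)$, with $t$ as in (ii). If $\|v\|\le1$, then $tv-x=(t-\tau)v+\varepsilon\tau z$ for some $z\in\mathbb S$, so $\|tv-x\|\ge\varepsilon\tau/2$. If $s=\|v\|\ge1$, then $\|tv-x\|=ts-g(s)\ge\varepsilon\tau$. Rescaling gives (ii).

Finally, let $k=1$ and extend $G$ by the identity outside $\mathbb B$. The extension is $L$-Lipschitz, so $I-\varepsilon G$ is a bijection of $X$ with $4/3$-Lipschitz inverse. It equals $(1-\varepsilon)I$ outside $\mathbb B$, and hence maps $\mathbb B$ onto $(1-\varepsilon)\mathbb B$. It follows that $\widetilde F$ is bijective. Its inverse is $4/(3\tau)$-Lipschitz on $(1-\varepsilon)\tau\mathbb B$. Outside this ball the inverse is radial with profile $g^{-1}$, and thus $4$-Lipschitz. This proves (iii). □

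From now on, $\tau_j=4(1+\varepsilon/2)^j$ for $j\ge0$. The intervals $[\tau_j,\tau_{j+1}]$ cover $[4,\infty)$. In the next two proofs we build a mapping $F$ and define $T$ by

$$T^{-1}(v)=-F(v/4),\qquad\text{so that}\qquad D_\lambda=\{tv-x:v\in X,\ x\in F(v)\},\quad t=4/\lambda.\tag{3.1}$$

**Theorem 3.5.** *Let $\omega$ be a gauge and $k$ a positive integer. The scheme is locally convergent for all $\omega$-regular mappings $T:X\rightrightarrows X$ of multiplicity at most $k$ if and only if one of the conditions* (a), (b), (c) *of Proposition 3.2 holds.*

*Otherwise it breaks down for some such $T$. If $\dim X=\infty$, this $T$ can be taken to be a Lipschitz homeomorphism of $X$.*

**Proof.** Suppose that (a), (b) and (c) all fail. If $\dim X<\infty$, then $k\ge3$ and $X$ is isomorphic to $\mathbb R^2\times\mathbb R^d$ with $d\ge0$. All the properties involved are invariant under isomorphisms, and a planar example $T_0$ gives the example $T_0\times I$. By Lemma 3.3, we may therefore assume that Lemma 3.4 is available, with three values in the plane and with one value in infinite dimension.

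*Construction.* Let $(\sigma_m)$ be a sequence that lists the numbers $\tau_j$, each infinitely often. By (2.1), choose $r_m>0$ with $r_{m+1}\le r_m/10$ and $\min\{\sigma_ms,r_m\}\le\omega(s)$ for all $s\ge0$. Choose points $c_m$ of norm $4r_m$. The balls $B_m=\mathbb B_{r_m}(c_m)$ are pairwise disjoint and do not contain $0$. Put

$$F(v)=c_m+r_mF_{\sigma_m}\big((v-c_m)/r_m\big)\quad\text{for }v\in B_m,\tag{3.2}$$

and $F(v)=\{v\}$ elsewhere. Define $T$ by (3.1), and let $\bar x=0$.

*Regularity.* The mapping $E(v)=F(v)-v$ equals $\{0\}$ off the interiors of the balls. For $v,v'\in B_m$,

$$\operatorname{haus}(E(v),E(v'))\le4\min\{\sigma_m\|v-v'\|,r_m\}\le4\omega(\|v-v'\|).$$

If $v\in B_m$ and $v'\notin B_m$, the segment $[v,v']$ meets the boundary of $B_m$, so $E(v)$ lies within $4\omega(\|v-v'\|)$ of $0$. Hence, in all cases,

$$\operatorname{haus}(F(v),F(v'))\le\|v-v'\|+8\omega(\|v-v'\|).$$

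Since $s\le\omega(s)/\omega(1)$ for $s\le1$, the mapping $T$ is $\omega$-regular, and its multiplicity is at most $k$.

In infinite dimension, $F$ maps each $B_m$ bijectively onto itself. Splitting segments at the boundaries of the balls shows that $F^{-1}$ is $4$-Lipschitz. Thus $T$ is a Lipschitz homeomorphism.

*Breakdown.* Let $\lambda\in(0,1]$ and $t=4/\lambda\in[\tau_j,\tau_{j+1}]$. Put $p_m=(t-1)c_m$, and fix $m$ with $\sigma_m=\tau_j$. Let $x\in F(v)$.

If $v$ lies in no ball $B_l$ with $l\ne m$, then (3.2) is valid at $v$. Lemma 3.4(ii) gives $\|tv-x-p_m\|\ge\varepsilon r_m/4$.

If $v\in B_l$ with $l\ne m$, then $\|tv-x-p_l\|\le(t+1)r_l\le2(t-1)r_l$. Therefore

$$2r_l\le\frac{\|tv-x\|}{t-1}\le6r_l,\qquad\text{whereas}\qquad\frac{\|p_m\|}{t-1}=4r_m.$$

Since $r_l\ge10r_m$ or $r_l\le r_m/10$, we get $\|tv-x-p_m\|\ge r_m$.

Thus $d(p_m,D_\lambda)>0$ for infinitely many $m$, while $p_m\to\bar x$. □

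In Hilbert space the bad starting points can be made generic in the whole space, and independent of the parameters.

**Theorem 3.6.** *Let $\omega$ be a non-Lipschitz gauge. There is a Lipschitz homeomorphism $T$ of $\ell_2$ such that, for some constant $C$,*

$$\|T^{-1}(v)-T^{-1}(v')\|\le\|v-v'\|+C\,\omega(\|v-v'\|)\quad\text{for all }v,v',\tag{3.3}$$

*and the range of $T+\lambda I$ is nowhere dense for every $\lambda\in(0,1]$. Moreover, outside a meagre set of pairs $(x_0,x_1)$, no $x_2$ satisfies* (1.2) *for any $\lambda_1\in(0,1]$, $\mu_1\in[0,1]$ and $e_1\in\ell_2$.*

**Proof.** Write $\ell_2$ as an orthogonal sum of copies of itself indexed by pairs $(j,m)$ of nonnegative integers. Denote the components of $v$ by $v^{jm}$. By (2.1), applied to the gauge $2^{-j}\omega$, choose $0<r_j\le2^{-j}$ with $\min\{\tau_js,r_j\}\le2^{-j}\omega(s)$ for all $s\geq0$. We shall use only the following consequences:

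$$\sum_jr_j^2<\infty,\qquad\sum_j\min\{\tau_js,r_j\}^2\le C_0\,\omega(s)^2\quad(s\ge0).\tag{3.4}$$

Put $r_{jm}=2^{-m}r_j$. Using Lemma 3.4 with $k=1$, define

$$F(v)^{jm}=r_{jm}F_{\tau_j}(v^{jm}/r_{jm}).$$

Both this map and its componentwise inverse move the component $(j,m)$ by at most $2r_{jm}$. Hence $F$ is a bijection of $\ell_2$, and its inverse is $4$-Lipschitz. For $E=F-I$ we have

$$\|E(v)-E(v')\|^2\le16\sum_{j,m}\min\{\tau_j\|(v-v')^{jm}\|,r_{jm}\}^2\le32\sum_j\min\{\tau_j\|v-v'\|,r_j\}^2.$$

So the mapping $T$ defined by (3.1) is a Lipschitz homeomorphism satisfying (3.3).

If $4/\lambda\in[\tau_j,\tau_{j+1}]$, Lemma 3.4(ii) gives

$$D_\lambda\subset N_j:=\{y:\|y^{jm}\|\ge\varepsilon r_{jm}/4\text{ for all }m\}.\tag{3.5}$$

The set $N_j$ is closed and contains no vector with finitely many nonzero components. It is therefore nowhere dense, and so is the range $\lambda D_\lambda$ of $T+\lambda I$.

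Now consider the pairs $(x_0,x_1)$ such that $x_1+\mu(x_1-x_0)\in N_j$ for some $\mu\in[0,1]$. They form a closed set, which contains no pair of vectors with finitely many nonzero components. The union of these sets over $j$ is the required meagre set. □

One might hope that smoothness excludes such behavior. It does so up to a point.

**Proposition 3.7.** *Let $T:X\to X$ be $\omega$-regular at $\bar x$ with multiplicity one. Assume either that $T$ is of class $C^3$ near $\bar x$ and $\omega(t)=o(t^{1/3})$ as $t\to0$, or that $T$ is a continuous polynomial of degree at most two. Then $T'(\bar x)$ is invertible and the scheme is locally convergent at $\bar x$.*

**Proof.** Let $A=T'(\bar x)$. For $h\in\mathbb S$ and small $s>0$, Taylor's formula gives

$$\|T(\bar x+sh)-T(\bar x-sh)-2sAh\|\le Cs^3$$

uniformly in $h$, with $C=0$ in the quadratic case. By Lemma 2.2, $2s\le\kappa\omega(2s\|Ah\|+Cs^3)$. If $\inf_{h\in\mathbb S}\|Ah\|=0$, then $2s\le\kappa\omega(Cs^3)$ for all small $s$, which is impossible. Hence $A$ is bounded below, and $\|T(x)\|\ge c\|x-\bar x\|$ near $\bar x$ for some $c>0$.

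Given $v\in X$, the points $u_s=S(sv)$ tend to $\bar x$ as $s\to0$, so $\|u_s-\bar x\|=O(s)$. It follows that $A(u_s-\bar x)/s\to v$. The range of $A$ is thus dense and closed, and $A$ is invertible. The inverse function theorem and Proposition 3.2(a) finish the proof. □

At degree three and exponent $1/3$ the scheme can break down. Our construction uses a quadratic variant of the shift, whose role in fixed point theory goes back to Kakutani [11].

Let $K$ be the Hilbert space of square-summable complex sequences $\xi=(\xi_1,\xi_2,\dots)$. Define $V:K\to K$ by

$$V(\xi)_{2^m}=\xi_m,\qquad V(\xi)_{2^m3^n}=\xi_m\xi_n\qquad(m,n\ge1),$$

all other coordinates being zero. Then $V=U+Q$, where $U$ is a linear isometry and $Q(\xi)$ is an isometric copy of $\xi\otimes\xi$. In particular,

$$\|V(\xi)\|=\|\xi\|\sqrt{1+\|\xi\|^2},\qquad\|Q(\xi)-Q(\xi')\|\le\|\xi+\xi'\|\,\|\xi-\xi'\|.\tag{3.6}$$

We also put

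$$N=\Big\{w\in K:|w_m|\le\sup_{n>m}|w_n|\text{ for every odd }m\Big\}.$$

This is a closed cone. It is nowhere dense, since it contains no finitely supported sequence whose last nonzero entry has odd index.

The next lemma says that $V$, unlike a linear shift, has no approximate eigenvectors of a fixed nonzero norm, and that $zI-V$ still has a thin range for small $z$.

**Lemma 3.8.** *Let $z\in\mathbb C$, $\xi\in K$, $s=\|\xi\|$ and $w=z\xi-V(\xi)$. Then:*

(i) *$\|w\|\ge s^3/(8\sqrt{1+s^2})$;*

(ii) *if $|z|\le1/2$, then $w\in N$.*

**Proof.** (i) We may assume $s>0$. Put $\phi(s)=\sqrt{1+s^2}$. By (3.6),

$$\|w\|\ge s\big(\phi(s)-|z|\big).$$

Let $P_l$ be the projection onto the first $l$ coordinates, and take the least $l$ with $\|P_l\xi\|\ge s/2$. The first $l$ coordinates of $V(\xi)$ involve only $\xi_1,\dots,\xi_{l-1}$. Hence $\|P_lV(\xi)\|\le\|V(P_{l-1}\xi)\|\le(s/2)\phi(s/2)$, and

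$$2\|w\|\ge2\|P_lw\|\ge s\big(|z|-\phi(s/2)\big).$$

Adding the two inequalities eliminates $z$:

$$3\|w\|\ge s\big(\phi(s)-\phi(s/2)\big)\ge\frac{3s^3}{8\phi(s)}.$$

(ii) Let $m_0$ be odd and $m_{l+1}=2^{m_l}$. Then $w_{m_0}=z\xi_{m_0}$ and $w_{m_{l+1}}=z\xi_{m_{l+1}}-\xi_{m_l}$. Consequently

$$\sum_{l=0}^Lz^lw_{m_l}=z^{L+1}\xi_{m_L}\to0,$$

and $|w_{m_0}|\le\sum_{l\ge1}2^{-l}|w_{m_l}|\le\sup_{n>m_0}|w_n|$. □

**Theorem 3.9.** *There are a continuous polynomial $T$ of degree three on the real space $\ell_2$, with $T(0)=0$, and a constant $\rho>0$ such that:*

(i) *$T$ is bijective and $\|T^{-1}(v)-T^{-1}(v')\|\le3\|v-v'\|^{1/3}$ for all $v,v'$;*

(ii) *for every $\lambda\in(0,1]$, the set $D_\lambda\cap\mathbb B_{\rho\sqrt\lambda}(0)$ is contained in a closed nowhere dense cone.*

*In particular, the scheme breaks down at $0$.*

**Proof.** Let $H$ be the orthogonal sum of copies of $K$ indexed by $j\ge0$, and write $x=(x^j)$. The inner product is taken to be linear in its first argument. As a real Hilbert space, $H$ is isometric to $\ell_2$. Put $\nu_j=(31/32)^j$ and

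$$V_j(\xi)=\nu_j^{3/2}V(\xi/\sqrt{\nu_j})=\nu_jU\xi+\sqrt{\nu_j}\,Q(\xi).$$

Define

$$T(x)^j=\big(\mathrm i\|x\|^2-\nu_j\big)x^j-\tfrac18V_j(x^j).\tag{3.7}$$

This is a continuous real polynomial of degree three.

*Proof of* (i). Given $x,x'\in H$, put

$$h=x-x',\qquad p=\frac{x+x'}2,\qquad q=\|p\|^2+\frac{\|h\|^2}4,\qquad\langle p,h\rangle=A+\mathrm iB,$$

with $A,B$ real. Then $\|x\|^2x-\|x'\|^2x'=qh+2Ap$, and

$$\operatorname{Re}\big[(1-\mathrm i)\langle qh+2Ap,h\rangle\big]=q\|h\|^2+2A(A+B)\ge q\|h\|^2-\frac{B^2}2\ge\frac q2\|h\|^2.$$

By (3.6),

$$\|V_j(x^j)-V_j((x')^j)\|\le\big(\nu_j+2\sqrt{\nu_j}\,\|p\|\big)\|h^j\|\le(2\nu_j+q)\|h^j\|.$$

Let $\zeta=-(1+\mathrm i)$. Since $\zeta\mathrm i=1-\mathrm i$, $\operatorname{Re}(-\zeta)=1$ and $|\zeta|/8\le1/4$, we obtain

$$\begin{aligned}\operatorname{Re}\langle\zeta T(x)-\zeta T(x'),h\rangle&\ge\frac q2\|h\|^2+\sum_j\nu_j\|h^j\|^2-\frac14\sum_j(2\nu_j+q)\|h^j\|^2\\&\ge\frac q4\|h\|^2\ge\frac{\|h\|^4}{16}.\end{aligned}$$

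Thus $\zeta T$ is continuous, monotone and coercive. By the Minty–Browder theorem [7], such a mapping of a Hilbert space is onto. The same inequality gives $\|h\|^3\le16\sqrt2\,\|T(x)-T(x')\|$, which proves (i).

*Proof of* (ii). Let $T(x)+\lambda x=\lambda y$ with $\|y\|\le\rho\sqrt\lambda$, and put $c=\|x\|^2$. The $j$th component of this equation is

$$(\lambda-\nu_j+\mathrm ic)x^j-\tfrac18V_j(x^j)=\lambda y^j.\tag{3.8}$$

With $\xi^j=x^j/\sqrt{\nu_j}$ and $z_j=8(\lambda-\nu_j+\mathrm ic)/\nu_j$, it becomes

$$z_j\xi^j-V(\xi^j)=8\lambda\nu_j^{-3/2}y^j.\tag{3.9}$$

We first show that $c\le\lambda/32$ if $\rho$ is a small enough absolute constant.

Suppose that $\nu_j\notin(\lambda/2,2\lambda)$, and let $M=\max\{\lambda,\nu_j\}$. Then

$$|\lambda-\nu_j+\mathrm ic|\ge\frac{M/2+c}{\sqrt2}\ge\frac{M+c}3,$$

while (3.6) gives $\|V_j(x^j)\|\le(M+c)\|x^j\|$. Since $1/3-1/8>1/5$, equation (3.8) yields $\|x^j\|\le5\|y^j\|$.

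There are at most $45$ indices with $\nu_j\in(\lambda/2,2\lambda)$. For each of them, the right side of (3.9) has norm at most $23\rho$. By Lemma 3.8(i), $\|\xi^j\|\le\sigma(\rho)$, where $\sigma(\rho)$ depends only on $\rho$ and tends to $0$ with it. Summing over all $j$, we find

$$c\le\big(25\rho^2+90\sigma(\rho)^2\big)\lambda\le\lambda/32$$

for small $\rho$, as claimed.

Now choose $j$ with $\nu_{j+1}<\lambda\le\nu_j$. Both $|\lambda-\nu_j|$ and $c$ are at most $\nu_j/32$, so $|z_j|\le1/2$. By (3.9) and Lemma 3.8(ii), $y^j\in N$. The index $j$ depends only on $\lambda$, and $\{y\in H:y^j\in N\}$ is a closed nowhere dense cone. □

**Remark 3.10.** One motivation for [9] was the search for critical points. Local convergence can also fail for gradients. On $L^2(0,1)$, let

$$T(x)(s)=-(s+\|x\|^2)x(s).$$

This is the gradient of a concave quartic, and $\langle T(x')-T(x),x-x'\rangle\ge\|x-x'\|^4/4$. So $T$ is a homeomorphism with $1/3$-Hölder inverse.

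For $y(s)=\theta s$, $0<\theta<1$, and $\lambda\in(0,1]$, the subproblem reads $(\lambda-\|x\|^2-s)x(s)=\lambda\theta s$. If $\|x\|^2<\lambda$, then $x$ is not square-integrable. If $\|x\|^2\ge\lambda$, then $|x(s)|\le\lambda\theta$, whence $\|x\|^2<\lambda$. So there is no solution.

This failure is weaker than breakdown. The subproblem asks for a critical point of a function bounded above, so Ekeland's principle provides arbitrarily small residuals. In Theorems 3.5, 3.6 and 3.9 even these are unavailable.

## 4. The perturbed algorithm

Section 4 of [9] considers the scheme

$$\lambda_n(x_{n+1}-x_n-e_n)-\lambda_n\mu_n(x_n-x_{n-1})+T_n(x_{n+1}-e_n)\ni0,\tag{4.1}$$

where $T_n$ approximates $T$. Under Hölder regularity, a suitable perturbation repairs the method. We take $T_n=T-w_n$, where the residual $w_n$ is chosen together with $x_{n+1}$. No assumption on the multiplicity or the dimension is needed. The proof is a stopped Picard iteration, as in the minimal displacement estimates for Hölder mappings [12].

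**Proposition 4.1.** *Let $T$ satisfy* (2.2) *at a solution $\bar x$, with $\omega(t)=t^\alpha$ and $0<\alpha<1$. There is $\delta>0$ with the following property. For all $\delta$-admissible parameters and all $x_0,x_1\in\mathbb B_{1/3}(\bar x)$, there are sequences $(x_n)$ and $(w_n)$ satisfying* (4.1) *with $T_n=T-w_n$, such that*

$$\|w_n\|\le(4\kappa\lambda_n)^{1/(1-\alpha)},\qquad\|x_{n+1}-\bar x\|\le4\kappa\lambda_n^\alpha+\|e_n\|.$$

*In particular, $x_n\to\bar x$.*

**Proof.** Choose $\delta$ with $4\kappa\delta^\alpha+\delta\le\min\{a,1/3\}$ and $2\delta\le b$. Suppose that $x_{n-1},x_n\in\mathbb B_{1/3}(\bar x)$. Write $\lambda=\lambda_n$ and $y=y_n$, so that $\|y-\bar x\|\le1$. Put $r=(4\kappa\lambda^\alpha)^{1/(1-\alpha)}$. Then $2\kappa(\lambda s)^\alpha\le s/2$ for $s\ge r$.

Let $u_0=\bar x$. By (2.2), choose $u_1\in T^{-1}(\lambda(y-u_0))$ with $\|u_1-u_0\|\le2\kappa\lambda^\alpha$. As long as $\|u_l-u_{l-1}\|>r$, use (2.2) to choose $u_{l+1}\in T^{-1}(\lambda(y-u_l))$ with

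$$\|u_{l+1}-u_l\|\le2\kappa\big(\lambda\|u_l-u_{l-1}\|\big)^\alpha\le\tfrac12\|u_l-u_{l-1}\|.$$

All these points lie within $4\kappa\lambda^\alpha$ of $\bar x$, and $\|\lambda(y-u_l)\|\le2\lambda\le b$. Hence (2.2) applies at each stage.

The process stops at some $l\ge1$ with $\|u_l-u_{l-1}\|\le r$. Set $x_{n+1}=u_l+e_n$ and $w_n=\lambda(u_l-u_{l-1})$. Then $w_n\in\lambda(u_l-y)+T(u_l)$, which is (4.1). Moreover $\|w_n\|\le\lambda r=(4\kappa\lambda)^{1/(1-\alpha)}$, and $\|x_{n+1}-\bar x\|\le4\kappa\lambda^\alpha+\|e_n\|\le1/3$. The induction can therefore continue. □

Perturbations of smaller order do not suffice, even for Lipschitz homeomorphisms of a Hilbert space.

**Theorem 4.2.** *Let $0<\alpha<1$. There are $c>0$ and a Lipschitz homeomorphism $T$ of $\ell_2$, $t^\alpha$-regular at its zero $\bar x$, with the following property. For every $\lambda\in(0,1]$ there is a point $y$ such that*

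$$\|y-\bar x\|\le\lambda^{\alpha/(1-\alpha)},\qquad\inf_{u\in\ell_2}\|\lambda(u-y)+T(u)\|\ge c\,\lambda^{1/(1-\alpha)}.$$

*Consequently, if $\lambda_1=\lambda$ and $x_0=x_1=y$, then the first step of* (4.1) *is impossible for every mapping $T_1$ with $\sup_ue(T_1(u),\{T(u)\})<c\,\lambda^{1/(1-\alpha)}$.*

**Proof.** Put $\beta=\alpha/(1-\alpha)$, and repeat the construction of Theorem 3.6 with $r_j=\tau_j^{-\beta}$. Clearly $\sum_jr_j^2<\infty$. To check the second condition in (3.4), fix $s>0$ and split the sum according to whether $\tau_j\le s^{\alpha-1}$. In the first part, the numbers $\tau_js$ increase geometrically and are at most $s^\alpha$. In the second, the numbers $r_j$ decrease geometrically and are at most $s^\alpha$. Thus (3.4) holds with $\omega(s)=s^\alpha$, and we obtain a Lipschitz homeomorphism $T$ satisfying (3.3) and (3.5).

The zero of $T$ is $\bar x=-F(0)$, and $\|\bar x^{j0}\|\le r_j$ by Lemma 3.4(i). Given $\lambda$, choose $j$ with $4/\lambda\in[\tau_j,\tau_{j+1}]$. Then $(\lambda/4)^\beta\le r_j\le\lambda^\beta$.

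Let $y$ be obtained from $\bar x$ by replacing its component $(j,0)$ with zero. Then $\|y-\bar x\|\le\lambda^\beta$, and (3.5) gives $d(y,D_\lambda)\ge\varepsilon r_j/4$. By (2.3), the conclusion holds with $c=\varepsilon\,4^{-1-\beta}$. □

Since $y\to\bar x$ as $\lambda\to0$, the order of the residuals in Proposition 4.1 cannot be improved by shrinking $\delta$ or the ball of starting points.
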